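# The Sample Complexity of Graph Divergence Measures on Finite Discrete–Continuous Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph divergence measure (GDM) of Rahimzamani, Asnani, Viswanath and Kannan quantifies how far a distribution is from a Bayesian network structure $\mathcal G$. It was introduced for data that are neither discrete nor continuous, and its sample complexity was left open. We study mixtures of $m$ pieces on the unit cube. Each piece fixes an unknown set of coordinates at unknown values and has an unknown Lipschitz density in the remaining ones.

Fix a non-complete directed acyclic graph, a Lipschitz bound and an expected error $\varepsilon$, and let $m\to\infty$. We prove that the number of samples needed lies between $(1/8-o(1))\,\Gamma(\mathcal G)m/\varepsilon$ and $(3+o(1))\,\Gamma(\mathcal G)m/\varepsilon$. Here $\Gamma(\mathcal G)$ is the supremum of graph divergence divided by joint entropy over finitely supported distributions. The constants $1/8$ and $3$ depend on neither the graph nor the dimension. When the skeleton is perfect, $\Gamma+1$ is its independence number, but on $d$ vertices it can exceed that number by a factor $d^{1-o(1)}$. We also show that the original $k$-nearest-neighbor estimator needs $N=\Omega(km\log m)$ samples on this class whenever $k\ge C\log\log N$.

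## 1 Introduction

Mutual information, conditional mutual information and total correlation all compare a distribution with its factorization along a graph. Rahimzamani et al. [1] unified them as graph divergence measures and proposed a nearest-neighbor estimator for general probability spaces. Their motivating data include the following kinds.

1. **Some variables are discrete and others are continuous**, as with labels and features.
2. **A variable is itself a mixture**, as after rectification, clipping or drop-out.
3. **The pattern varies between observations**, so that different samples are discrete in different coordinates.

Their analysis takes the discrete structure to be finite and fixed, and they list sample complexity as future work. We ask how many samples are needed when that structure has size $m$.

For a purely discrete distribution with $m$ atoms, $O(m/\log m)$ samples give any fixed accuracy [6, 7, 8]. Mixed data add a difficulty: a value seen once may be a light atom or a continuous draw. In several dimensions this ambiguity arises separately in every entry of the data matrix, and its effect depends on the graph. For mixtures of $m$ Lipschitz pieces, with the graph and accuracy fixed and $m\to\infty$, we determine the cost up to an absolute constant.

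Our contributions are as follows.

1. **A graph parameter** (Section 2): We introduce $\Gamma(\mathcal G)$, the largest possible graph divergence per nat of entropy. We show that $\Gamma+1$ lies between the independence number and the fractional clique cover number, and can be far above the former.
2. **A new estimator** (Section 3): It extrapolates the largest pattern of ties between a sample and the rest of the data. For large $m$ it has error at most $\varepsilon$ with $\lceil3\Gamma m/\varepsilon\rceil$ samples.
3. **Optimality** (Section 4): Every estimator needs $(1/8-o(1))\Gamma m/\varepsilon$ samples, even when all the densities are uniform.
4. **Comparison** (Section 5): For $k\ge C\log\log N$, the estimator of [1] needs more samples than the optimum by a factor of order at least $k\log m$.

## 2 Graph Divergence Measure

Let $\mathcal G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, with parent sets $\mathrm{pa}(l)$ and $\mathrm{pa}^+(l)=\mathrm{pa}(l)\cup\{l\}$. Logarithms are natural. For $X\sim P$, following [1],

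$$\mathrm{GDM}(P)=D(P\,\|\,\overline P),\qquad \overline P=\prod_{l}P_{X_l\mid X_{\mathrm{pa}(l)}}.$$

We also write $\mathrm{GDM}(X)$. For a random vector $\zeta$ with finitely many values,

$$\mathrm{GDM}(\zeta)=\sum_l H(\zeta_l\mid\zeta_{\mathrm{pa}(l)})-H(\zeta)=\sum_{\emptyset\ne S\subseteq V}c_SH(\zeta_S),\tag{1}$$

where $c_S=\#\{l:\mathrm{pa}^+(l)=S\}-\#\{l:\mathrm{pa}(l)=S\}-\mathbf 1_{\{S=V\}}$. These coefficients are *balanced*: $\sum_{S\ni l}c_S=0$ for every $l$. Define

$$\Gamma=\Gamma(\mathcal G)=\sup\Big\{\frac{\mathrm{GDM}(\zeta)}{H(\zeta)}:\ \zeta\text{ takes finitely many values},\ H(\zeta)>0\Big\}.\tag{2}$$

Let $\alpha$ be the independence number of the skeleton of $\mathcal G$. Let $\bar\chi_f$ be its fractional clique cover number, the least total weight on cliques that covers each vertex with weight at least one.

**Proposition 2.1.** *Every DAG satisfies $\alpha-1\le\Gamma\le\bar\chi_f-1$. In particular, $\Gamma=\alpha-1$ when the skeleton is perfect. There is also a sequence of DAGs with $d\to\infty$, $\alpha=d^{o(1)}$ and $\Gamma=d^{1-o(1)}$.*

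The proof is in Appendix A.

We now define the class of distributions. Fix $L\ge0$. A **piece** is a probability measure on $[0,1]^d$ under which the coordinates in some set $D\subseteq V$ equal a fixed vector $a\in[0,1]^D$, and the others have a joint density on $[0,1]^{V\setminus D}$ that is $L$-Lipschitz in the $\ell_\infty$-norm. The choice $D=V$ gives an atom, and $D=\emptyset$ gives a density.

Let $\mathcal P_m$ be the set of mixtures of at most $m$ pieces, with weights $p_1,\dots,p_m$. The weights, the sets $D$, the vectors $a$ and the densities are all unknown. Different pieces may share coordinate values in any way. These are cases (1)–(4) of [1, Section 4], with Lipschitz densities on the cube.

For $N$ independent samples, the minimax error is

$$R(N,m)=\inf_{\widehat T}\ \sup_{P\in\mathcal P_m}\mathbb E\big|\widehat T-\mathrm{GDM}(P)\big|.$$

Estimators may be randomized. The sample complexity $N^*(m,\varepsilon)$ is the least $N$ with $R(N,m)\le\varepsilon$.

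### 2.1 Special cases

**Mutual information and conditional mutual information:** $\Gamma=1$.

**Total correlation:** The graph has no edges, and $\Gamma=d-1$.

**Markov chains:** The skeleton is a path, and $\Gamma=\lceil d/2\rceil-1$.

**Two cliques:** If the skeleton is not complete and two cliques cover its vertices, then $\Gamma=1$ for every $d$. Formula (1) may still contain order $d$ different entropies, so bounding their errors separately would lose a factor of order $d$.

## 3 Estimators

### 3.1 Prior Art

Nearest-neighbor estimators for mixed data appear in [2] for mutual information, in [1] for graph divergence and in [3] for conditional mutual information. Adaptive histograms are used in [4]. These papers study consistency at a fixed distribution. Saha and Ramdas [5] estimate functionals of the continuous component of a mixture by discarding repeated observations. Their atoms are whole observations, and their rates require a lower bound on the atom masses. None of these works gives minimax bounds in terms of $m$.

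Discrete entropy on $m$ symbols has sample complexity of order $m/\log m$ [6, 7, 8]. We borrow polynomial approximation and priors with nearly matching moments from [7, 8, 9]. Extrapolating a sample by a logarithmic factor is due to [11], building on Good and Toulmin [10]; see also [12]. Complex analysis is used for related problems in [13], and a Poisson number of atoms is also used in the priors of [14]. Our bias bound splits a difference of two measures in the manner of Alicki and Fannes [15].

In the discrete problem one can tell whether two samples carry the same symbol. Here one cannot tell whether two samples come from the same piece, since different pieces may agree in many coordinates. The estimator below is designed for this obstacle.

### 3.2 Proposed Estimator

The estimator has two parameters: a number of bins $b\ge2$ and a tolerance $\beta>0$. Choose a polynomial $q(y)=\sum_{k=1}^Jq_ky^k$ with

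$$|q(y)-y\log y|\le\beta(y-1)^2e^{y/10}\qquad(y\ge0).\tag{3}$$

Lemma 6 shows that one exists. For $\sigma>0$, define

$$F_\sigma(\lambda)=1-\frac1{\log2}\int_0^{\sigma\sqrt\lambda/4}\frac{\sin^4s}{s^3}\,ds,\qquad F_\sigma^\sharp(i)=\frac{d^i}{d\lambda^i}\big(e^\lambda F_\sigma(\lambda)\big)\Big|_{\lambda=0}.$$

The function $F_\sigma$ decreases from 1 to 0, and $F_\sigma^\sharp$ estimates it without bias from a Poisson count (Lemma 5).

Fix a linear order $\prec$ on the subsets of $V$ that extends inclusion. A *Poisson sample of size $r$* consists of a $\mathrm{Poisson}(r)$ number of independent draws from $P$. Put $n=N/200$, $n'=n/(J+1)$, and

$$r_0=N-5n,\quad\sigma_0^2=3.98\log N,\qquad r_j=n',\quad\sigma_j^2=\tfrac2J\log N\quad(1\le j\le J).$$

> **Algorithm 1: Estimating the graph divergence measure**
>
> **Split.** Form independent Poisson samples $\mathsf T$ and $\mathsf C$ of size $n$. For $0\le j\le J$, form $\mathsf X_j$ of size $n'$ and $\mathsf R_j$ of size $r_j$. If this requires more than $N$ observations, output 0.
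>
> **Label.** Let $E(x)$ be the set of $l$ such that some point of $\mathsf T$ has $l$th coordinate $x_l$. For $U\subseteq V$, the label $y(x,U)$ has $l$th entry $(\text{value},x_l)$ if $l\in E(x)\cup U$. Otherwise its $l$th entry is $(\text{bin},i)$, where $x_l$ lies in the $i$th of $b$ equal intervals. For each nonempty $S$ and each label $z$ on $S$, set
> $$\omega_S(z)=\big(1+\#\{x\in\mathsf C:y_S(x,\emptyset)=z\}\big)/n.$$
>
> **Query.** For $x\in\mathsf X_j$ and $x'\in\mathsf R_j$, find the tie pattern $U(x,x')=\{l\notin E(x):x'_l=x_l\}$. Let $Z_{\succeq U}$ and $Z_{\succ U}$ count the $x'\in\mathsf R_j$ whose pattern is $\succeq U$ and $\succ U$, respectively.
>
> **Compute.** Form the weights and the signed measure
> $$W_j(x,U)=F^\sharp_{\sigma_j}(Z_{\succ U})-\mathbf 1_{\{U\ne\emptyset\}}F^\sharp_{\sigma_j}(Z_{\succeq U}),\qquad \widehat Q^{\,j}=\frac1{n'}\sum_{x\in\mathsf X_j}\sum_UW_j(x,U)\,\delta_{y(x,U)}.$$
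>
> **Final estimator.** With $\widehat Q^{\,j}_S$ denoting the marginal on $S$, output
> $$\widehat T=-\sum_Sc_S\sum_z\Big(\widehat Q^{\,0}_S(z)\log\omega_S(z)+\sum_{k=1}^Jq_k\,\omega_S(z)^{1-k}\prod_{j=1}^k\widehat Q^{\,j}_S(z)\Big).\tag{4}$$

To see the idea, consider the atomic coordinates of $x$ that $\mathsf T$ missed. They form the largest tie pattern that $x$ can have, and a second draw from the same piece produces exactly this pattern. The weights $W_j$ imitate reporting the largest pattern seen in a sample that is larger by a factor of order $\log N$. Their means form a probability distribution on patterns, which lets us use (2) to control all the entropy terms together.

## 4 Proof of Optimality

**Assumption 1.** The skeleton of $\mathcal G$ is not complete. The graph, the bound $L$ and a ratio $\tau\in(0,\infty)$ are fixed, and $m=\lfloor\tau N\rfloor$ with $N\to\infty$.

A complete skeleton gives $\mathrm{GDM}\equiv0$. In all other cases $\alpha\ge2$ and $\Gamma\ge1$.

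**Theorem 1.** *Under Assumption 1, there are $b$ and $\beta$ such that, for all large $N$, Algorithm 1 satisfies*

$$\sup_{P\in\mathcal P_m}\mathbb E\big|\widehat T-\mathrm{GDM}(P)\big|\le3\,\Gamma\tau.$$

**Theorem 2.** *Under Assumption 1, and already for $L=0$,*

$$\liminf_{N\to\infty}R(N,m)\ \ge\ \frac\tau2\max\{\alpha-1,\ \Gamma+1-2\alpha\}\ \ge\ \frac{\Gamma\tau}8.$$

The risk $R$ is monotone in each argument. Hence the two theorems give, for every fixed non-complete $\mathcal G$, every $L\ge0$ and every $\varepsilon>0$,

$$\frac{\Gamma(\mathcal G)}{8\varepsilon}\le\liminf_{m\to\infty}\frac{N^*(m,\varepsilon)}m\le\limsup_{m\to\infty}\frac{N^*(m,\varepsilon)}m\le\frac{3\,\Gamma(\mathcal G)}\varepsilon.$$

This linear cost comes from not knowing which entries are atoms. If each entry were marked as discrete or continuous, Lemma 4 would reduce the problem to discrete entropies on $O(m)$ symbols, and $O(m/\log m)$ samples would suffice.

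The proof of Theorem 1 (Appendix C) first replaces $P$ by the law of its true label. The mean of $\widehat Q^{\,0}$ is a probability measure within total variation $2.98\tau/\log N$ of that law. By (2), each unit of misplaced mass costs at most $(\Gamma+o(1))\log N$. The errors from binning and from (3) can be made arbitrarily small, and the variance vanishes.

The proof of Theorem 2 (Appendix D) hides a mass of about $\tau/\log N$ in light atoms drawn from a background distribution. A background that is uniform on an independent set gives the factor $\alpha-1$. By Proposition 2.1, this can be far from the truth. To reach $\Gamma$, we take a background that is continuous on an independent dominating set and nearly extremal for (2) elsewhere. Making the dominating coordinates atomic then removes the conditional entropy of every other vertex at once.

**Remark (directed information).** The upper bound uses only that the coefficients $c_S$ are balanced and that $0\le\sum_Sc_SH(\zeta_S)\le\Gamma H(\zeta)$. The unnormalized directed information $\sum_{t\le T}I(X^t;Y_t\mid Y^{t-1})$ has these properties with $\Gamma=1$. Its coefficients sum to 1, so Lemma 11 applies with $B=V$ and $w_N=1$. For independent trajectories with law in $\mathcal P_m$, its sample complexity is therefore between $(1/2-o(1))m/\varepsilon$ and $(3+o(1))m/\varepsilon$, for every fixed horizon $T$.

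## 5 Comparison with the Nearest-Neighbor Estimator

The estimator $\widehat T_k$ of [1] finds the $\ell_\infty$-distance from each sample to its $k$th nearest neighbor. Let $n_S$ be the number of other samples within that distance in the coordinates $S$, with $n_\emptyset=N-1$. The estimator averages

$$\psi(\tilde k)-\log N+\sum_l\big(\log(n_{\mathrm{pa}(l)}+1)-\log(n_{\mathrm{pa}^+(l)}+1)\big)\tag{5}$$

over the samples. Here $\psi$ is the digamma function and $k\le\tilde k\le n_V$; the convention for ties does not matter below.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every non-complete $\mathcal G$, all $m\ge2$ and all $1\le k<N$,*

$$\sup_{P\in\mathcal P_m}\mathbb E\big|\widehat T_k-\mathrm{GDM}(P)\big|\ge c\min\Big\{1,\frac{km}N\Big\}\log m-C\big(1+e^{-ck}\log N\big).$$

The proof is in Appendix E. Suppose that $k\ge c^{-1}\log\log N$. Under Assumption 1, the worst-case error of $\widehat T_k$ then tends to infinity, and a fixed error requires $N=\Omega(km\log m)$. The choice $k=\sqrt N/5$ used in the experiments of [1] requires $N=\Omega(m^2\log^2m)$.

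## 6 Discussion and Future Work

On these finite mixtures, one entropic parameter of the graph determines the asymptotic sample complexity within a factor of 24. We have not found the exact constant, and we have no formula for $\Gamma$ on general graphs.

Our results keep $d$, $L$ and $\varepsilon$ fixed. The value of $m$ at which they take effect depends on these quantities and may be very large. Algorithm 1 establishes what is achievable, and we have not evaluated it numerically. Growing dimension and pieces supported on curved manifolds are not covered.

## Appendix A: Proof of Proposition 2.1

Place the same fair bit on all vertices of a largest independent set, and constants elsewhere. Then (1) gives $\Gamma\ge\alpha-1$.

In a clique, the topologically earlier vertices are parents of the later ones. By the chain rule, the terms $H(\zeta_l\mid\zeta_{\mathrm{pa}(l)})$ sum to at most $H(\zeta)$ over any clique. Summing over a fractional cover gives $\Gamma+1\le\bar\chi_f$. A perfect graph can be covered by $\alpha$ cliques, so the two bounds then coincide.

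For the last claim we use the Frankl–Wilson graphs [16]. Related graphs are used for index coding in [17]. Let $p$ be prime. The vertices are the $(p^2-1)$-subsets of $\{1,\dots,p^3\}$, so $d\ge p^{p^2-1}$. Join $A$ and $A'$ when $|A\cap A'|\not\equiv-1\pmod p$, and orient the edges acyclically.

A uniform family on $v$ points with at most $s$ pairwise intersection sizes has at most $\binom vs$ members [18]. An independent set here has at most $p-1$ intersection sizes, so $\alpha\le p^{3p}$.

Let $f$ be a uniformly random multilinear polynomial of degree at most $p-1$ in $p^3$ variables over $\mathbb F_p$. Put $\zeta_A=f(\mathbf 1_A)$, so that $H(\zeta)\le p^{3p}\log p$. The multilinear reduction of $\prod_{i=0}^{p-2}(\langle\mathbf 1_A,x\rangle-i)$ is nonzero at $\mathbf 1_A$ and vanishes at all neighbors of $A$. Adding its multiples to $f$ shows that $\zeta_A$ is uniform given its neighbors. Hence $\Gamma+1\ge d/p^{3p}$. Finally, $p^{3p}=d^{o(1)}$ and $\Gamma<d$. ∎

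## Appendix B: Reduction to Labels

Let $D(x)=\{l:P(X_l=x_l)>0\}$. Almost surely, $D(X)$ is the set of fixed coordinates of the piece that generated $X$. The *true label* $Y$ records the value of $X_l$ for $l\in D(X)$, and its bin otherwise.

Each marginal $P_S$ is a mixture of pieces on $[0,1]^S$. Merge the pieces that have the same pair $(D,a)$, which preserves the Lipschitz bound. If the resulting weights and densities are $v_i$ and $g_i$, put

$$H_S=\sum_iv_i\big(\log(1/v_i)+h(g_i)\big).$$

Here $h$ is differential entropy, taken to be 0 for an atom.

**Lemma 4.** *For $P\in\mathcal P_m$, we have $\mathrm{GDM}(P)=\sum_Sc_SH_S$ and $|\mathrm{GDM}(P)-\mathrm{GDM}(Y)|\le C(\log b)/b$, where $C$ depends only on $d$ and $L$.*

*Proof.* Let $\theta$ be Lebesgue measure on $[0,1]$ plus counting measure on the finite set of all fixed values. Then $P_S$ has a bounded density $f_S$ with respect to the finite measure $\theta^{\otimes S}$. Distinct pieces are mutually singular, so $\log f_S(X_S)$ is integrable with mean $-H_S$.

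With $f_\emptyset=1$, the conditional density of $X_l$ given its parents is $f_{\mathrm{pa}^+(l)}/f_{\mathrm{pa}(l)}$. Thus $dP/d\overline P=f_V\prod_lf_{\mathrm{pa}(l)}/f_{\mathrm{pa}^+(l)}$ holds $P$-almost everywhere, which proves the identity.

Let $\bar g_i$ be $g_i$ averaged over the cells of side $1/b$. Distinct pieces have disjoint sets of labels, so

$$H(Y_S)=\sum_iv_i\big(\log(1/v_i)+h(\bar g_i)\big)+\log b\sum_{l\in S}P(l\notin D(X)).$$

The last term cancels in $\sum_Sc_SH(Y_S)$ by balance. Also $|g_i-\bar g_i|\le L/b$ and $g_i\le1+L$, which give $|h(g_i)-h(\bar g_i)|\le C(\log b)/b$. ∎

## Appendix C: Proof of Theorem 1

In this appendix $C$ depends only on $d$ and $L$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\tau$, $b$ and $q$, and are uniform over $P\in\mathcal P_m$.

The Poisson sizes in Algorithm 1 add up to at most $N-n$, so the split fails with exponentially small probability. Lemma 4 gives $\mathrm{GDM}(P)=O(\log N)$. We may therefore analyze (4) with unrestricted Poisson samples, at a cost of $o(1)$.

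### C.1 Two approximations

**Lemma 5.** *The function $F_\sigma$ is entire and decreases from 1 to 0 on $[0,\infty)$. For $\lambda\ge0$ and $Z\sim\mathrm{Poisson}(\lambda)$,*

$$\lambda F_\sigma(\lambda)\le\frac8{\sigma^2\log2},\qquad\mathbb EF_\sigma^\sharp(Z)=F_\sigma(\lambda),\qquad|F_\sigma^\sharp(i)|\le e^{1+\sigma^2/8}\sqrt{i+1}.$$

*Proof.* Two integrations by parts give

$$\int_0^\infty \frac{\sin^4s}{s^3}\,ds=\int_0^\infty \frac{\cos2s-\cos4s}{s}\,ds=\log2.$$

This gives the limit 0 at infinity, and bounding $\sin^4s$ by 1 in the tail gives the first inequality.

The integrand is odd and entire. Hence $w\mapsto F_\sigma(w^2)$ is an even entire function of exponential type at most $\sigma$, and $F_\sigma$ is entire. The unbiasedness identity is the Taylor expansion of $e^\lambda F_\sigma(\lambda)$.

An entire function of exponential type at most $\sigma$ that is bounded by 1 on the real line is bounded by $e^{\sigma|\operatorname{Im}w|}$ everywhere [19, Chapter 6]. With $z=w^2$ and $y=|\operatorname{Im}w|$, we have $\operatorname{Re}z=|z|-2y^2$. Therefore

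$$|e^zF_\sigma(z)|\le e^{|z|-2y^2+\sigma y}\le e^{|z|+\sigma^2/8}.$$

For $i\ge1$, apply Cauchy's estimate on $|z|=i$ and use $i!\le e\sqrt i\,(i/e)^i$. For $i=0$, note that $F_\sigma^\sharp(0)=1$. ∎

**Lemma 6.** *For every $\beta>0$ there is a polynomial $q$ with $q(0)=0$ that satisfies (3).*

*Proof.* The functions $y^ke^{-y/10}$, $k\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, its Laplace transform vanishes to infinite order at $1/10$, so the measure is zero.

The function $g(y)=(y\log y-y+1)/(y-1)^2$ extends to a bounded continuous function on $[0,\infty)$, with $g(0)=1$. Choose a polynomial $g_0$ with $|g_0-g|\le\frac\beta2e^{y/10}$. Shift it by a constant of size at most $\beta/2$ so that $g_0(0)=1$. Then take $q(y)=y-1+(y-1)^2g_0(y)$. ∎

### C.2 The mean of the signed measures

Condition on $\mathsf T$, and let $B(x)=D(x)\setminus E(x)$ be the set of missed atomic coordinates. Almost surely, independent points tie only at atoms. We may therefore replace $E(x)$ by $E(x)\cap D(x)$, and $U(x,x')$ by $\{l\in B(x):x'_l=x_l\}$.

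The true label is $Y=y(X,B(X))$; denote its law by $Q$. If $U\not\subseteq B(x)$, no point has pattern $U$, so $W_j(x,U)=0$. All labels that occur thus belong to a deterministic set $\mathcal Z$ with

$$|\mathcal Z|\le m':=m(b+1)^d.$$

Sums over labels on $S$ range over the projection $\mathcal Z_S$ of this set.

Let $\lambda_{\succ U}$ and $\lambda_{\succeq U}$ be the means of the Poisson counts in Algorithm 1. By Lemma 5,

$$K_j(x,U):=\mathbb EW_j(x,U)=F_{\sigma_j}(\lambda_{\succ U})-\mathbf 1_{\{U\ne\emptyset\}}F_{\sigma_j}(\lambda_{\succeq U}).$$

These numbers are nonnegative by monotonicity, and their sum telescopes to $F_{\sigma_j}(0)=1$. Hence $\widetilde Q^{\,j}:=\mathbb E[\widehat Q^{\,j}\mid\mathsf T]$ is a probability measure. It is the law of $y(X,U)$ when $U\sim K_j(X,\cdot)$.

No pattern is larger than $B(x)$, so $\lambda_{\succ B(x)}=0$. If $x$ comes from piece $i$, every other draw from that piece has pattern $B(x)$, so $\lambda_{\succeq B(x)}\ge r_jp_i$. Thus $K_j(x,B(x))\ge1-F_{\sigma_j}(r_jp_i)$, and

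$$\mathrm{TV}(Q,\widetilde Q^{\,j})\le\sum_ip_iF_{\sigma_j}(r_jp_i)\le\delta_j:=\frac{8m}{r_j\sigma_j^2\log2}.\tag{6}$$

Our parameters give $\delta_0\le2.98\,\tau/\log N$ and $\delta_1=\dots=\delta_J=O(1/\log N)$. Also $\widetilde Q^{\,1}=\dots=\widetilde Q^{\,J}$.

### C.3 Control of the counts

Given $\mathsf T$, define

$$Q_S^*(z)=P\big(y_S(X,U)=z\text{ for some }U\subseteq B(X)\big),\qquad\rho_S(z)=\frac{Q_S^*(z)}{\omega_S(z)}.$$

The function $Q_S^*$ dominates $Q_S$ and every $\widetilde Q_S^{\,j}$, and its sum is at most $2^d$. A piece that is represented in $\mathsf T$ has no missed coordinates. Hence

$$\mathbb E\sum_z\big(Q^*_S(z)-Q_S(z)\big)\le2^d\sum_ip_ie^{-np_i}\le2^dm/n.\tag{7}$$

**Lemma 7.** *For every nonempty $S$, $\ \mathbb E\sum_z\omega_S(\rho_S-1)^2e^{\rho_S/10}\le Cm'/n$.*

*Proof.* Fix $z\in\mathcal Z_S$. Call $z$ *seen* if each of its value entries occurs in $\mathsf T$ in the corresponding coordinate.

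Suppose $z$ is seen. Then $y_S(x,U)=z$ with $U\subseteq B(x)$ forces $U\cap S=\emptyset$. Given $\mathsf T$, it follows that $Z=n\omega_S(z)-1$ is Poisson with mean $\lambda=nQ_S^*(z)$. The summand equals

$$\frac1n\,\frac{(\lambda-Z-1)^2}{Z+1}\exp\frac\lambda{10(Z+1)}.$$

We have $\mathbb E[(\lambda-Z-1)^2/(Z+1)]=1-\lambda e^{-\lambda}\le1$ and $\mathbb P(Z<\lambda/2)\le e^{-\lambda/8}$. Splitting at $Z+1=\lambda/2$ bounds the conditional mean of the summand by $(e^{1/5}+\lambda^2e^{-\lambda/40})/n\le C/n$.

Suppose $z$ is not seen. Then $\omega_S(z)=1/n$. Let $\bar\lambda/n$ be the probability that $X$ agrees with all value entries of $z$; this number does not depend on $\mathsf T$. We have $\rho_S(z)\le\bar\lambda$, and $z$ is not seen with probability at most $e^{-\bar\lambda}$. This case contributes at most $(1+\bar\lambda)^2e^{-9\bar\lambda/10}/n\le C/n$. Summing over $z$ proves the lemma. ∎

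Let $\bar\rho=\max_{S,z}\rho_S(z)$. Since $\omega_S\ge1/n$, Lemma 7 gives $\mathbb Ee^{\bar\rho/10}=O(N)$.

Let $\Lambda/N$ be the largest mass of an atom of a one-dimensional marginal that is absent from $\mathsf T$, or zero if there is none. A union bound gives $\mathbb P(\Lambda>t)\le dm\,e^{-t/200}$. Consequently, for every fixed $k$,

$$\mathbb E\bar\rho^{\,k}+\mathbb E\Lambda^k=O(\log^kN).\tag{8}$$

### C.4 Bias

With $\phi(y)=y\log y$, we have the identity

$$H(Y_S)=-\sum_zQ_S\log\omega_S-\sum_z\omega_S\,\phi(Q_S/\omega_S).\tag{9}$$

Given $\mathsf T$ and $\mathsf C$, the mean of (4) is

$$\sum_Sc_S\Big(-\sum_z\widetilde Q_S^{\,0}\log\omega_S-\sum_z\omega_S\,q(\widetilde Q_S^{\,1}/\omega_S)\Big).\tag{10}$$

We compare these expressions in three steps.

**The logarithmic terms.** Write $Q-\widetilde Q^{\,0}=\delta(Q^+-Q^-)$, where $\delta\le\delta_0$ is the total variation distance and $Q^\pm$ are mutually singular probability measures on $\mathcal Z$. We may assume $\delta>0$. Then $Q_S^\pm\le Q_S^*/\delta$. This bound and the log-sum inequality give

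$$-\log\frac{m'+|\mathsf C|}n\le\sum_zQ_S^\pm\log\frac{Q_S^\pm}{\omega_S}\le\log\frac{\bar\rho}\delta.$$

The middle expression equals $-\sum_zQ_S^\pm\log\omega_S-H(Q_S^\pm)$. By (2), both numbers $\sum_Sc_SH(Q_S^\pm)$ lie in $[0,\Gamma\log m']$. Therefore

$$\Big|\sum_Sc_S\sum_z(Q_S-\widetilde Q_S^{\,0})\log\omega_S\Big|\le\delta\,\Gamma\log m'+C\delta\Big(\log\frac{1+\bar\rho}\delta+\log\Big(1+\frac{m'+|\mathsf C|}n\Big)\Big).$$

By (6) and (8), the expectation of the right side is at most $2.98\,\Gamma\tau+O(\log\log N/\log N)$.

**Replacing $\phi$ by $q$.** Put $y=Q_S/\omega_S$, so that $y\le\rho_S$. If $y\ge1$, then $(y-1)^2e^{y/10}\le(\rho_S-1)^2e^{\rho_S/10}$. If $y<1$, then $(1-y)^2\le2(\rho_S-1)^2+2(\rho_S-y)$. Thus (3), (7) and Lemma 7 give

$$\mathbb E\sum_z\omega_S\,|q(y)-\phi(y)|\le C\beta m'/n\le C\beta(b+1)^d\tau.$$

**Replacing $Q$ by $\widetilde Q^{\,1}$ in the polynomial.** For $1\le k\le J$ and $t>2$,

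$$\sum_z\omega_S^{1-k}\big|Q_S^k-(\widetilde Q_S^{\,1})^k\big|\le k\sum_z|Q_S-\widetilde Q_S^{\,1}|\,\rho_S^{k-1}\le2k\delta_1t^{k-1}+k\sum_z\omega_S\rho_S^k\mathbf 1_{\{\rho_S>t\}}.$$

By Lemma 7, the mean of the last sum tends to zero as $t\to\infty$, uniformly in $N$ and $P$. Letting $N\to\infty$ and then $t\to\infty$ shows that this step costs $o(1)$.

### C.5 Variance

Means and variances in this subsection are conditional on $\mathsf T$ and $\mathsf C$.

**Lemma 8.** *Let $A_j=Ce^{\sigma_j^2/4}(1+\Lambda)^3$, for a suitable $C\ge1$. For every function $f$ on $\mathcal Z_S$,*

$$\operatorname{Var}\Big(\sum_z\widehat Q_S^{\,j}(z)f(z)\Big)\le\frac{A_j}{n'}\sum_zQ_S^*(z)f(z)^2.$$

*Proof.* Put

$$G(x)=\sum_UW_j(x,U)f(y_S(x,U)),\qquad\Psi(x)=\sum_{U\subseteq B(x)}f(y_S(x,U))^2.$$

Then $\int\Psi\,dP\le2^d\sum_zQ_S^*f^2$. Let $\mathcal N(x)$ be the set of $x'$ that agree with $x$ in some coordinate of $B(x)$. This relation is symmetric, and $P(\mathcal N(x))\le d\Lambda/N$.

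The variable $G(x)$ depends only on the points of $\mathsf R_j$ in $\mathcal N(x)$, whose expected number is at most $d\Lambda$. Lemma 5 gives

$$\mathbb EG(x)^2\le Ce^{\sigma_j^2/4}(1+\Lambda)\Psi(x).\tag{11}$$

The same bound holds when one extra point is added to $\mathsf R_j$.

Conditioning on $\mathsf R_j$ shows that the variance in the lemma equals

$$\frac1{n'}\int\mathbb EG^2\,dP+\operatorname{Var}\int G\,dP.$$

Inequality (11) handles the first term. For the second, we use the Poincaré inequality [20, Chapter 18]. It states that a square-integrable function $\Phi$ of a Poisson process with intensity $r_jP$ satisfies $\operatorname{Var}\Phi\le r_j\int\mathbb E(\nabla_{x'}\Phi)^2\,dP(x')$, where $\nabla_{x'}$ is the change caused by adding $x'$. By Cauchy–Schwarz,

$$\Big(\nabla_{x'}\int G\,dP\Big)^2\le\frac{d\Lambda}N\int_{\mathcal N(x')}(\nabla_{x'}G(x))^2\,dP(x).$$

Integrate over $x'$, and use symmetry and (11). The second term is then at most

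$$Cr_j(d\Lambda/N)^2e^{\sigma_j^2/4}(1+\Lambda)\int\Psi\,dP.$$

Since $r_j/N^2\le1/n'$, the lemma follows. ∎

For the logarithmic term of (4), take $f=\log\omega_S$. Since $e^{\sigma_0^2/4}=N^{0.995}$, its variance is at most

$$O(N^{-0.005})\,(1+\Lambda)^3\log^2\big(n(1+|\mathsf C|)\big).\tag{12}$$

Now let $M_k=\sum_z\omega_S^{1-k}\prod_{j=1}^k\widehat Q_S^{\,j}$. Apply Lemma 8 to an indicator and use $1/n'\le(J+1)\omega_S$. For $j\ge1$ this gives

$$\mathbb E\,\widehat Q_S^{\,j}(z)^2\le(J+1)A_1(1+\bar\rho)^2\omega_S(z)^2.$$

The $k$ factors in $M_k$ are independent, and $M_k$ is linear in each. Apply the Efron–Stein inequality to these factors, using Lemma 8 with $f=\omega_S^{1-k}\prod_{i\ne j}\widehat Q_S^{\,i}$. Since $e^{J\sigma_1^2/4}=N^{1/2}$, we obtain

$$\operatorname{Var}M_k=O(N^{-1})\,A_1^k(1+\bar\rho)^{2k}\le O(N^{-1/2})\,(1+\Lambda)^{3J}(1+\bar\rho)^{2J}.\tag{13}$$

### C.6 Conclusion

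By (8), the unconditional expectations of (12) and (13) tend to zero. Hence $\widehat T$ differs from (10) by $o(1)$ in mean. Together with Section C.4 and Lemma 4, this gives

$$\mathbb E|\widehat T-\mathrm{GDM}(P)|\le2.98\,\Gamma\tau+C\frac{\log b}b+C\beta(b+1)^d\tau+o(1).$$

Choose $b$ and then $\beta$ so that the two middle terms add up to at most $0.01\,\Gamma\tau$. ∎

## Appendix D: Proof of Theorem 2

Fix $\gamma\in(0,1/4)$. Constants may depend on $\gamma$, $\tau$ and $d$. In this appendix,

$$n=N+N^{2/3},\qquad M=(1-\gamma)m,\qquad\sigma^2=2(2+\gamma)(1+\gamma)\log N,\qquad\lambda_r=(r\pi/\sigma)^2.$$

For $i\in\{0,1\}$, define a measure on $(0,\infty)$ by

$$\nu_i=\sum_{r\ge1,\ r\equiv i\ (\mathrm{mod}\ 2)}\frac8{\pi^2r^2}e^{-\gamma\lambda_r}\delta_{\lambda_r}+\frac{d\lambda}{\sigma(1+\lambda)^4}.$$

Each has mass at most $1+1/\sigma$. Write $\nu_i(g)=\int g\,d\nu_i$ and $\Delta(g)=\nu_1(g)-\nu_0(g)$. Since $\lambda_r\to0$ for each fixed $r$, dominated convergence gives

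$$\nu_i\big(\lambda+\lambda^2+\lambda|\log\lambda|\big)\to0.\tag{14}$$

### D.1 Hiding a small mass

The next lemma is a damped form of the classical interpolation formulas behind Bernstein's inequality [19].

**Lemma 9.** *Suppose $g$ is entire, $g(0)=0$ and $|g(z)|\le4(1+|z|)^2e^{|z|-\operatorname{Re}z}$. Then*

$$|\Delta(g)-4g'(0)/\sigma^2|\le CN^{-1/2-\gamma/4}.$$

*Proof.* Put $z=w^2/\sigma^2$ and consider $g(z)e^{-\gamma z}/(w^2\sin w)$ as a function of $w$. Its residue at 0 is $g'(0)/\sigma^2$. Its residue at each of $\pm r\pi$ is $(-1)^rg(\lambda_r)e^{-\gamma\lambda_r}/(r\pi)^2$. The residues sum to $g'(0)/\sigma^2-\Delta(g)/4$.

For $w=x+\mathrm iy$,

$$|g(z)e^{-\gamma z}|\le4(1+|z|)^2\exp\frac{(2+\gamma)y^2-\gamma x^2}{\sigma^2}.$$

Integrate around rectangles with horizontal sides $|y|=\sigma^2/(4+2\gamma)$ and vertical sides $|x|=(r+\frac12)\pi$. The vertical integrals vanish as $r\to\infty$. On the horizontal sides, $|w^2\sin w|\ge e^{|y|}/4$ for large $N$. Their contribution is at most

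$$C\sigma^5e^{-\sigma^2/(8+4\gamma)}=C\sigma^5N^{-(1+\gamma)/2}.\qquad∎$$

Let $\mu$ be any atomless probability measure on $[0,1]^d$, possibly depending on $N$. Define prior $i$ as follows. Draw a Poisson process $\{\Lambda_s\}$ with intensity $M\nu_i$, and independent locations $a_s\sim\mu$. Set

$$p_s=\Lambda_s/n,\qquad u=\sum_sp_s,\qquad P=\sum_sp_s\delta_{a_s}+(1-u)\mu.\tag{15}$$

If $u>1/2$, set $P=\mu$ instead. By (14), $\mathbb Eu\to0$, so this event has probability $o(1)$.

Put $t_i=M\nu_i(\lambda)(\log N)/n$. We have $\operatorname{Var}u=\mathbb E\sum_sp_s^2=o(1/N)$ and $\mathbb E\sum_sp_s|\log\Lambda_s|\to0$. Under prior $i$, therefore,

$$u\log N=t_i+o_{\mathbb P}(1),\qquad\sum_sp_s\log(1/p_s)=t_i+o_{\mathbb P}(1).\tag{16}$$

Lemma 9 with $g(z)=z$ gives

$$t_1-t_0\to\tau_\gamma:=\frac{2(1-\gamma)\tau}{(2+\gamma)(1+\gamma)}.\tag{17}$$

**Lemma 10.** *The laws of a Poisson sample of size $n$ under the two priors have total variation distance $o(1)$.*

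*Proof.* Let $\Phi_j$ be the number of distinct points observed exactly $j$ times. Given $(\Phi_j)_{j\ge1}$, the distinct locations are independent draws from $\mu$ under either prior. It suffices to compare the laws of $(\Phi_j)$.

We use the Hellinger bound for sequences of independent Poisson variables with means $v_j$ and $v_j'$:

$$\mathrm{TV}^2\le\sum_j\big(\sqrt{v_j}-\sqrt{v'_j}\big)^2\le\sum_j\frac{(v_j-v_j')^2}{v_j}.\tag{18}$$

Let $e_j(\lambda)=e^{-\lambda}\lambda^j/j!$. By Poisson marking, the atoms contribute to the $\Phi_j$ independent Poisson variables with means $M\nu_i(e_j)$. Given the atoms, the background adds a $\mathrm{Poisson}(n-nu)$ variable to $\Phi_1$.

Replace this last variable by an independent $\mathrm{Poisson}(n-n\mathbb Eu)$ variable. Applying (18) conditionally on the atoms, the cost in total variation is at most $\mathbb P(u>1/2)+C\sqrt{n\operatorname{Var}u}=o(1)$.

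The $\Phi_j$ are now independent Poisson variables. The mean of $\Phi_1$ is $n+M\nu_i(e_1-\lambda)$, which is at least $n/2$ for large $N$. Lemma 9 applies to $e_1(z)-z$, whose derivative at zero vanishes. So the term $j=1$ of (18) is $O(N^{-\gamma/2})$.

For $j\ge2$, Jensen's inequality for the gamma density $e_j$ gives $\nu_i(e_j)\ge\sigma^{-1}(j+2)^{-4}$. Apply Lemma 9 to

$$g=\sum_{j\ge2}\operatorname{sign}(\Delta(e_j))\,(j+2)^2e_j.$$

This function satisfies $g(0)=g'(0)=0$ and $|g(z)|\le(|z|^2+5|z|+4)e^{|z|-\operatorname{Re}z}$. The remaining terms of (18) therefore sum to at most

$$M\sigma\Big(\sum_{j\ge2}(j+2)^2|\Delta(e_j)|\Big)^2=O(\sigma N^{-\gamma/2})=o(1).\qquad∎$$

### D.2 The effect on the graph divergence

**Lemma 11.** *Let $\emptyset\ne B\subseteq V$. For each $N$, let $\xi$ be a random vector in $[0,1]^{V\setminus B}$ with at most $N^{1-\gamma}$ values, and put*

$$w_N=\sum_{S:\,S\cap B\ne\emptyset}c_S\Big(1-\frac{H(\xi_{S\setminus B})}{\log N}\Big).$$

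*Then $\liminf R(N,m)\ge\frac12\tau_\gamma\liminf|w_N|$.*

*Proof.* In (15), let $\mu$ be the product of the law of $\xi$ and the uniform law on $[0,1]^B$. This measure is atomless and has at most $N^{1-\gamma}$ pieces. With probability tending to one, there are at most $(1-\gamma/2)m$ atoms, so that $P\in\mathcal P_m$.

Suppose $S$ meets $B$. Then the atoms have distinct projections on $S$, and

$$H_S=\sum_sp_s\log\frac1{p_s}+(1-u)\log\frac1{1-u}+(1-u)H(\xi_{S\setminus B}).$$

Suppose $S$ misses $B$. Then $P_S$ and $\mu_S$ are supported on a common set of at most $N^{1-\gamma}$ points. By Cauchy–Schwarz,

$$\mathbb E\|P_S-\mu_S\|_1\le\Big(N^{1-\gamma}\,\mathbb E\sum_sp_s^2\Big)^{1/2}=O(N^{-\gamma/2}).$$

Fano's inequality then gives $H_S=H(\xi_S)+o_{\mathbb P}(1)$.

By Lemma 4 and (16), under prior $i$ we have $\mathrm{GDM}(P)=T_i+o_{\mathbb P}(1)$, where

$$T_i=\sum_Sc_SH(\xi_{S\setminus B})+w_Nt_i.$$

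The gap $|T_1-T_0|=|w_N|(\tau_\gamma+o(1))$ is bounded.

Run any estimator $\widehat T$ on the first $N$ points of the Poisson sample, which exist with probability $1-o(1)$. Let $\ell_i=\min\{|\widehat T-T_i|,|T_1-T_0|\}$. Under prior $i$, the mean of $\ell_i$ is at most the worst-case risk of $\widehat T$ plus $o(1)$. On the other hand, $\ell_0+\ell_1\ge|T_1-T_0|$ always holds. By Lemma 10, the two means add up to at least $|T_1-T_0|-o(1)$. ∎

### D.3 Two choices of background

For any set function $f$, the definition of $c_S$ gives

$$\sum_{S:\,S\cap B\ne\emptyset}c_Sf(S)=\sum_{l:\,\mathrm{pa}^+(l)\cap B\ne\emptyset}f(\mathrm{pa}^+(l))-\sum_{l:\,\mathrm{pa}(l)\cap B\ne\emptyset}f(\mathrm{pa}(l))-f(V).\tag{19}$$

**First choice.** Let $B$ be a largest independent set and let $\xi$ be constant. Then (19) gives $w_N=\alpha-1$.

**Second choice.** Go through the vertices in topological order, and put a vertex in $B$ exactly when it has no parent in $B$. Then $B$ is independent, and every vertex outside $B$ has a parent in $B$.

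By (2), there is a finite-valued $\zeta^0$ with

$$\sum_lH(\zeta^0_l\mid\zeta^0_{\mathrm{pa}(l)})\ge(1-\gamma)(\Gamma+1)H(\zeta^0)>0.$$

Take $t=\lfloor(1-2\gamma)\log N/H(\zeta^0)\rfloor$ independent copies of $\zeta^0$, grouped by vertex. By the asymptotic equipartition property, some set of at most $N^{1-\gamma}$ outcomes has probability $1-o(1)$. Send all other outcomes to one member of this set, and call the result $\zeta$. Fano's inequality gives $H(\zeta_S)=tH(\zeta_S^0)+o(t)$ for every $S$. Hence

$$\sum_lH(\zeta_l\mid\zeta_{\mathrm{pa}(l)})\ge\big((1-3\gamma)(\Gamma+1)-o(1)\big)\log N.$$

Embed each alphabet in $[0,1]$ and set $\xi=\zeta_{V\setminus B}$. All entropies of $\zeta$ are at most $\log N$. By (19),

$$\begin{aligned}
w_N\log N&=\sum_{l\in B}\big(\log N-H(\xi_{\mathrm{pa}(l)})\big)-\sum_{l\notin B}H(\xi_l\mid\xi_{\mathrm{pa}(l)\setminus B})-\big(\log N-H(\xi)\big)\\
&\le|B|\log N-\sum_{l\notin B}H(\zeta_l\mid\zeta_{\mathrm{pa}(l)})\\
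&\le2\alpha\log N-\sum_lH(\zeta_l\mid\zeta_{\mathrm{pa}(l)}).
\end{aligned}$$

Thus $\liminf|w_N|\ge(1-3\gamma)(\Gamma+1)-2\alpha$.

Apply Lemma 11 to both choices and let $\gamma\to0$. This gives $\liminf R(N,m)\ge\tau w/2$, where $w=\max\{\alpha-1,\Gamma+1-2\alpha\}$. Since $w\ge\alpha-1\ge1$, we have $\Gamma\le w+2\alpha-1\le3w+1\le4w$. ∎

## Appendix E: Proof of Theorem 3

Choose two nonadjacent vertices, say 1 and 2, and set all other coordinates to zero. Then $\mathrm{GDM}(P)=I(X_1;X_2)$, and the summand (5) becomes

$$\chi=\psi(\tilde k)+\log N-\log(n_{\{1\}}+1)-\log(n_{\{2\}}+1).$$

Put

$$v=\lfloor\sqrt{m-1}\rfloor,\qquad t=\sqrt{k/N},\qquad c_0=1/256,\qquad u=c_0\min\{1,t^2v^2\}.$$

Place one atom of mass $u/v^2$ in each cell of the $v\times v$ grid on $[0,1]^2$, with no two atoms sharing a coordinate. Spread the remaining mass uniformly. Then $P\in\mathcal P_m$. Since $v^2\ge m/8$, Lemma 4 gives

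$$\mathrm{GDM}(P)\ge u\log v^2\ge c\min\{1,km/N\}\log m-C.$$

It remains to show that $\mathbb E|\chi|\le C(1+e^{-ck}\log N)$. If $t>1/4$, all counts lie between $N/16$ and $N$, so $|\chi|\le C$. Assume from now on that $t\le1/4$.

Fix the query point. Consider a ball of radius $r\le1$ around it in a projection of dimension $s\in\{1,2\}$. Since $uv^{-s}\le c_0t^s$, the mass of this ball lies between $r^s/2$ and

$$(2r)^s+u(2r+2/v)^s\le32(r^s+c_0t^s).$$

At the radii $r_-=c_0t$ and $r_+=4t$, each count is therefore binomial with mean of order $Nt^s\ge k$. The joint count has mean at most $k/4$ at $r_-$ and at least $4k$ at $r_+$.

By Chernoff's bound, all six counts are within a factor of two of their means, except with probability $Ce^{-ck}$. On this event, the $k$th neighbor distance lies in $(r_-,r_+]$. Then $\tilde k$ is of order $Nt^2$ and both marginal counts are of order $Nt$, so $|\chi|\le C$. Off this event, $|\chi|\le C\log N$. Averaging over the query points completes the proof. ∎
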